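# Minimax Rates of Average Top-$k$ Risk Optimization under Sample Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average top-$k$ risk optimization (AT$_k$RO) minimizes the mean of the $k$ largest risks among $m$ distributions. With $n$ samples from each distribution, the stochastic mirror descent method of Zhang et al. (2023a) converges at the rate $\sqrt{\log(m/k)/n}$. This paper determines how far that guarantee can be improved. For every $k\le m/2$ and every vector of sample budgets, balanced or not, we find the minimax duality gap and the minimax excess risk up to absolute constants. For the duality gap with equal budgets, the known rate is optimal in $m$, $k$ and $n$. For the excess risk it is not. Once $k$ exceeds $n$, the same samples yield the rate $\log(m/k)\,[1/\sqrt{n\log(m/n)}+1/n]$, which no algorithm can beat. In particular, sufficiently many distributions permit a $1/n$ rate, although the risks are nonsmooth and the distributions are unrelated. Both upper bounds are attained by one-pass stochastic approximation, and both lower bounds hold for linear losses.

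## 1 Introduction

Statistical learning usually starts from one distribution and seeks a model with small risk under it. A model that serves $m$ populations $\mathcal P_1,\dots,\mathcal P_m$ has $m$ risks $R_i(w)=\mathrm E_{z\sim\mathcal P_i}[\ell(w;z)]$. Group distributionally robust optimization (GDRO) minimizes the largest of them (Sagawa et al., 2020). Since one outlier can dominate a maximum, Zhang et al. (2023a) also study AT$_k$RO:

$$\min_{w\in\mathcal W}\Big\{\mathcal L_k(w)=\max_{q\in\mathcal S_{m,k}}\phi(w,q)\Big\},\qquad \phi(w,q)=\sum_{i=1}^m q_iR_i(w),\tag{1}$$

where $\mathcal S_{m,k}=\{q\in[0,1/k]^m:\sum_iq_i=1\}$. GDRO is the case $k=1$.

Their Algorithm 5 applies stochastic mirror descent (SMD) to (1). With $n$ samples per distribution, it returns $(\bar w,\bar q)$ whose *duality gap* $\mathcal L_k(\bar w)-\min_w\phi(w,\bar q)$ is $O(\sqrt{L/n})$, where $L=\ln(em/k)$. The gap bounds the *excess risk* $\mathcal L_k(\bar w)-\min_w\mathcal L_k(w)$, which measures the quality of the model itself.

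It is natural to expect that nothing better is possible, because no single risk can be estimated more accurately than $1/\sqrt n$. We show that this expectation is correct for the gap and wrong for the excess risk. When the diameter and the Lipschitz constant are of order one, the minimax rates are as follows, each truncated at $1$.

| Regime ($k\le m/2$) | Duality gap | Excess risk |
|---|---|---|
| $k\le n$ | $\sqrt{L/n}$ | $\sqrt{L/n}$ |
| $k>n$ and $\ln(em/n)\le n$ | $\sqrt{L/n}$ | $L/\sqrt{n\ln(em/n)}$ |
| $k>n$ and $\ln(em/n)>n$ | $\sqrt{L/n}$ | $L/n$ |

The last two rows describe many small groups, such as a large population of users who each contribute a few samples. There, one can train a good model for the worst groups without being able to identify them equally well.

### 1.1 Extension to Imbalanced Budgets

Zhang et al. (2023a) treat unequal sample budgets and the top-$k$ objective as separate extensions of GDRO. We solve their combination, of which the table is a special case.

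Suppose that at most $n_i$ samples may be drawn from $\mathcal P_i$. For a target error $\epsilon$, we assign each distribution an explicit cost that does not depend on the other budgets. We prove that, up to absolute constants in $\epsilon$, the target is achievable if and only if the costs sum to at most $k\epsilon$. This holds for both performance measures, with different costs, and includes the dependence on the diameter and the Lipschitz constant.

## 2 Related Work

Most sample complexity results for GDRO limit only the total number of samples. Building on Nemirovski et al. (2009), upper bounds of order $m\log m/\epsilon^2$ were obtained by Haghtalab et al. (2022), Soma et al. (2022) and Zhang et al. (2023a). Soma et al. also consider the top-$k$ objective, and prove an $\Omega(m/\epsilon^2)$ lower bound for $k=1$. Haghtalab et al. prove lower bounds with a logarithmic factor for collaborative learning. Later work exploits separated risks (Nguyen et al., 2024) or a varying number of queries per round (Bai et al., 2025).

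For unequal sample sizes, Mohri et al. (2019) give uniform convergence bounds. Zhang et al. (2023a, 2023b) obtain distribution-dependent rates by reweighting the objective, whereas we keep it fixed.

AT$_k$RO is also a compositional problem with a nonsmooth outer function. Wang and Yang (2023) solve such problems with one dual variable per distribution, a decomposition that we also use. Their lower bound concerns a restricted class of first-order methods. Plug-in estimates from $n$ inner samples have bias $O(1/\sqrt n)$ (Hu et al., 2020). He and Kasiviswanathan (2023) reduce the bias when the outer function is sufficiently smooth.

Our main tools come from the estimation of nonsmooth functionals, where unbiased estimation of a polynomial approximation is paired with a moment-matching lower bound (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2016). The closest results are those of Tian et al. (2017) and Vinayak et al. (2019). They learn the distribution of $m$ coin biases from $n$ tosses each, with Wasserstein errors $1/n$ and $1/\sqrt{n\log m}$ in the respective regimes. Applied to (1), these results estimate the objective at one fixed model and lose a factor $m/k$. We optimize in arbitrary dimension, show that the correct factor is $\log(m/k)$, and allow arbitrary budgets.

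## 3 Stochastic Approximation under Sample Budgets

We present one algorithmic framework and instantiate it for each performance measure.

### 3.1 Preliminaries

We work under the basic assumptions of Zhang et al. (2023a).

**Assumption 1.** The domain $\mathcal W$ is compact and convex. It has a distance-generating function $\nu_w$ that is $1$-strongly convex for a norm $\|\cdot\|$, with $\max\nu_w-\min\nu_w\le D^2$.

**Assumption 2.** Each $R_i$ is convex, with subgradient $\nabla R_i(w)=\mathrm E_{z\sim\mathcal P_i}[\nabla\ell(w;z)]$.

**Assumption 3.** We have $0\le\ell(w;z)\le1$ and $\|\nabla\ell(w;z)\|_*\le G$.

Throughout, $B:=D^2G^2\ge1$, $1\le k\le m/2$, and the budgets $n_i$ are positive integers. An algorithm knows everything except the distributions, and may use up to $n_i$ samples from $\mathcal P_i$ in any way. Let $\mathsf{Gap}$ and $\mathsf{Risk}$ be the smallest expected duality gap and excess risk that can be guaranteed on all instances satisfying the assumptions. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

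For $\epsilon\in(0,1]$, put $\gamma=B/(k\epsilon)$ and define two *resolutions* of a budget $n$:

$$K^{\rm gap}(n)=\max\{n\epsilon,\sqrt n\},\qquad K^{\rm risk}(n)=\min\left\{n,\ \max\left\{n\epsilon,\ \sqrt{n\ln\Big(e+\frac1{\gamma\sqrt n}\Big)}\right\}\right\}.$$

For either choice, write $K_i=K(n_i)$ and

$$\omega_i=\frac{e^{-\epsilon K_i}}{K_i},\qquad \zeta_i=\Big(\min\Big\{1,\frac\gamma{n_i}\Big\}-\epsilon\Big)_+ .$$

Here $\omega_i$ is the cost of not knowing whether $\mathcal P_i$ belongs to the top $k$, and $\zeta_i$ is the cost of its gradient noise. We call $\epsilon$ *feasible* if

$$\sum_{i=1}^m(\omega_i+\zeta_i)\le k\epsilon .\tag{2}$$

Let $\epsilon^{\rm gap}$ and $\epsilon^{\rm risk}$ be the smallest feasible values for the two resolutions, or $1$ if there is none. They are well defined because the left side of (2) is continuous and bounded away from zero. We will use

$$K^{\rm gap}(n)\le K^{\rm risk}(n)\le n,\qquad 1/K_i\le\epsilon+\omega_i,\tag{3}$$

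where the last inequality follows from $1\le x+e^{-x}$.

Every output has gap at most $1$. For the upper bounds, we may therefore assume that $\epsilon\le1/128$ is feasible.

### 3.2 Stochastic Mirror Descent with One Player per Distribution

We use the threshold representation of Rockafellar and Uryasev (2000):

$$\mathcal L_k(w)=\min_{\lambda\in\mathbb R}\Big\{\lambda+\frac1k\sum_{i=1}^m(R_i(w)-\lambda)_+\Big\}.\tag{4}$$

SMD updates $(w,\lambda)$. Each distribution has a *player* with a calling rate $\rho_i>0$. When called, the player may draw samples from $\mathcal P_i$, and it returns a weight that stands in for $\mathbb I[R_i(w)>\lambda]$.

**Algorithm 1: SMD for AT$_k$RO under sample budgets**

1. Set $T=\lceil\max\{\sum_i\rho_i,\epsilon^{-2}\}\rceil$, $w_1=\arg\min\nu_w$ and $\lambda_1=0$.
2. For $t=1,\dots,T$:
   - Choose $i_t=i$ with probability $\rho_i/T$, and nobody with the remaining probability.
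   - Call player $i_t$ at $(w_t,\lambda_t)$, receive $\hat u_t\in\mathbb R$, and set $y_t=\hat u_t/(k\rho_{i_t})$. If nobody is called, set $y_t=0$.
   - If $y_t\ne0$, draw a fresh $z_t\sim\mathcal P_{i_t}$ and obtain $w_{t+1}$ by a mirror descent step with gradient $y_t\nabla\ell(w_t;z_t)$ and step size $D^2/\epsilon$. Otherwise set $w_{t+1}=w_t$.
   - Let $\lambda_{t+1}$ be $\lambda_t-(1/T-y_t)/\epsilon$, clipped to $[0,1]$.
3. Return $\bar w=\frac1T\sum_tw_t$.

A bar denotes an average over $t$, and $\mathrm E_{t-1}$ conditions on the past. Our players ensure that the *mean weights*

$$u_{t,i}=\mathrm E_{t-1}[\hat u_t\mid i_t=i]$$

lie in $[0,1]$. They determine a dual solution. If $\sum_i\bar u_i\ge k$, let $\bar q=\bar u/\sum_i\bar u_i$. Otherwise let $\bar q$ be any point of $\mathcal S_{m,k}$ with $\bar q\ge\bar u/k$.

When describing a single player, we omit the index $i$.

### 3.3 Multiplicative Players for the Duality Gap

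If $\gamma>n$, the player is *silent*: it has rate $\rho=1$ and always returns $0$.

Otherwise it is *multiplicative*, with $\rho=n/16$, step size $\eta=K/(4n)$ and initial state $Z=e^{-\epsilon K}$. On each of its first $\lfloor n/2\rfloor$ calls, it returns $Z/(1+Z)$, draws a sample $z$, and updates

$$Z\leftarrow Z\,\big[1+\eta\big(\ell(w_t;z)-\lambda_t-128\epsilon\big)\big].$$

On later calls it returns $0$. This is the Prod update (Cesa-Bianchi et al., 2007) with a skewed initial weight, as in Even-Dar et al. (2008). Including gradient samples, it uses at most $n$ samples. Its mean weights are known, so $\bar q$ can be computed.

**Theorem 1.** *Under Assumptions 1–3, $\mathsf{Gap}\le C\epsilon^{\rm gap}$. This is attained by Algorithm 1 with $\epsilon=\epsilon^{\rm gap}$, $K=K^{\rm gap}$ and the players above.*

### 3.4 Polynomial Players for the Excess Risk

To train the model, only the mean of a player's answer has to be accurate. Individual answers may be large or negative, since their noise averages out over the distributions. We exploit this by estimating a polynomial approximation of the indicator without bias.

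**Lemma 1.** *For all $K,\epsilon>0$, there is a polynomial $\sigma:[-1,1]\to[0,1]$ of degree at most $K/8$ such that*

$$g\,\sigma(g)\ge(g-C\epsilon)_+-Ce^{-\epsilon K}/K,\qquad g\in[-1,1].$$

**Lemma 2.** *Let $P(p)=\sum_{j\le d}a_jp^j$ satisfy $|P|\le1$ on $[0,1]$. Let $X_1,\dots,X_N\in[0,1]$ be i.i.d. with mean $p$, where $N\ge d$. With $e_j$ denoting the elementary symmetric polynomials, $\hat P=\sum_ja_je_j(X)/\binom Nj$ satisfies*

$$\mathrm E\hat P=P(p),\qquad \mathrm E\hat P^2\le\exp(8d^2/N).$$

Let $K=K^{\rm risk}(n)$. If $K\le4K^{\rm gap}(n)$, we use the player of Section 3.3 with this $K$.

Otherwise we use a *polynomial* player with rate $\rho=\omega\sqrt n$. Its $j$-th call is allotted $\lfloor n/2^j\rfloor$ fresh samples, so the budget is respected. If fewer than two are allotted, it returns $0$. Otherwise it reserves one for the gradient and evaluates the loss at $w_t$ on the rest.

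- On the first call, it returns $\hat P$ for $P(p)=\sigma(p-\lambda_t)$.
- On later calls, it returns $1$ if the average loss exceeds $\lambda_t$, and $0$ if not.

**Theorem 2.** *Under Assumptions 1–3, $\mathsf{Risk}\le C\epsilon^{\rm risk}$. This is attained by Algorithm 1 with $\epsilon=\epsilon^{\rm risk}$ and the players above.*

**Remark 1.** The proof bounds the gap of $(\bar w,\bar q)$ in this case too. However, $\bar q$ now depends on the unknown numbers $\sigma(R_i(w_t)-\lambda_t)$, so the algorithm cannot output it.

## 4 Lower Bounds and Explicit Rates

Both guarantees are optimal for every budget vector.

**Theorem 3.** *We have $\mathsf{Risk}\ge c\,\epsilon^{\rm risk}$. Hence $\mathsf{Risk}\asymp\epsilon^{\rm risk}$.*

**Theorem 4.** *We have $\mathsf{Gap}\ge c\,\epsilon^{\rm gap}$. Hence $\mathsf{Gap}\asymp\epsilon^{\rm gap}$.*

**Remark 2.** The hard instances use Euclidean boxes and losses that are affine in $w$. Thus smoothness, sample reuse and unlimited computation cannot improve these rates.

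Solving (2) gives explicit expressions.

**Corollary 5 (balanced budgets).** *Let $n_i=n$ for all $i$. With $L=\ln(em/k)$ and $\Lambda=\ln(em/\min\{k,Bn\})$,*

$$\mathsf{Gap}\asymp\min\Big\{1,\ \frac{DG}{\sqrt{kn}}+\sqrt{\frac Ln}\Big\},\qquad \mathsf{Risk}\asymp\min\Big\{1,\ \frac{DG}{\sqrt{kn}}+\frac L{\sqrt{n\Lambda}}+\frac Ln\Big\}.$$

**Corollary 6 (imbalanced budgets).** *Let $DG=1$ and $n_1\le\dots\le n_m$. Then*

$$\mathsf{Gap}\asymp\min\Big\{1,\ \frac1k\sum_{j\le k}\frac1{\sqrt{n_j}}+\max_{j\ge k}\sqrt{\frac{\ln(ej/k)}{n_j}}\Big\}.$$

*If $k\le\sqrt{n_1}$, which includes GDRO, then $\mathsf{Risk}$ has the same order.*

**Comparisons with Zhang et al. (2023a).** For balanced budgets, their bound is $O(\sqrt{(B+L)/n})$ for both measures. For the gap, Corollary 5 shows that $B$ can be replaced by $B/k$, and that no further improvement is possible.

For the excess risk with $L\le n$, the term $\sqrt{L/n}$ can also be divided by $\sqrt{\min\{n,\Lambda\}/L}$. When $k=m/2$ and $DG=1$, this gain is of order $\sqrt{\log n}$ at $m=n^2$. It reaches $\sqrt n$ when $m$ is exponential in $n$.

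For imbalanced budgets, their Algorithm 5 must stop when the smallest budget runs out. Corollary 6 shows that the scarcest distribution need only contribute $1/(k\sqrt{n_1})$.

## 5 Analysis

This section proves the theorems and corollaries. All lemmas are proved in Appendix A.

### 5.1 Proof of Theorem 1

We use the following form of the ghost iterate argument of Nemirovski et al. (2009).

**Lemma 3.** *Run mirror descent with step size $\eta$ and random gradients $h_t$, starting at the minimizer of a $1$-strongly convex distance-generating function whose range is at most $R^2$. Its iterates satisfy*

$$\mathrm E\max_x\sum_t\langle\mathrm E_{t-1}h_t,x_t-x\rangle\le\frac{2R^2}\eta+\frac{5\eta}2\sum_t\mathrm E\|h_t\|_*^2 .$$

**Reduction to one player.** Define

$$g_{t,i}=R_i(w_t)-\lambda_t,\qquad V_i=\frac1{\rho_iT}\sum_t\mathrm E[\hat u_t^2\mid i_t=i].$$

Then $\sum_t\mathrm Ey_t^2=k^{-2}\sum_iV_i$. The gradients for $w$ and $\lambda$ have conditional means $\frac1{kT}\sum_iu_{t,i}\nabla R_i(w_t)$ and $\frac1T(1-\frac1k\sum_iu_{t,i})$.

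For $w$, Lemma 3 gives the bound $2\epsilon+\frac{5\gamma}{2k}\sum_iV_i$. For $\lambda$, we use $R^2=1/2$, $T\ge\epsilon^{-2}$ and $B\ge1$, and get $6\epsilon+\frac{5\gamma}k\sum_iV_i$. Adding these and using convexity and $u_{t,i}\ge0$,

$$\mathrm E\Big[\bar\lambda+\frac1k\sum_i\overline{u_ig_i}-\min_{w,\ \lambda\in[0,1]}\Big\{\lambda+\frac1k\sum_i\bar u_i(R_i(w)-\lambda)\Big\}\Big]\le8\epsilon+\frac{8\gamma}k\sum_iV_i.\tag{5}$$

The minimum in (5) is at most $\min_w\phi(w,\bar q)$. To see this, take $\lambda=1$ if $\sum_i\bar u_i\ge k$ and $\lambda=0$ otherwise, and use $0\le R_i\le1$. Also, (4) and convexity give

$$\mathcal L_k(\bar w)\le\bar\lambda+C\epsilon+\frac1k\sum_i(\bar g_i-C\epsilon)_+ .$$

Therefore, by (2), the expected gap is $O(\epsilon)$ as soon as every player satisfies

$$\mathrm E(\bar g-C\epsilon)_++8\gamma V\le\mathrm E\,\overline{ug}+C(\omega+\zeta).\tag{6}$$

A silent player satisfies (6), since $V=0$, $\bar g\le1$ and $\zeta=1-\epsilon$.

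**Multiplicative players.** We prove (6) whenever $K^{\rm gap}(n)\le K\le\min\{n,4K^{\rm gap}(n)\}$, which also covers their use in Theorem 2.

For the analysis, keep updating $Z$ with imaginary samples after call $\lfloor n/2\rfloor$. Let $Z_t$ be its value before round $t$, and put $\tilde u_t=Z_t/(1+Z_t)$ and $g'_t=g_t-128\epsilon$. A call multiplies $Z$ by $1+x$, where $|x|\le2\eta\le1/2$ and $x$ has conditional mean $\eta g'_t$. It changes $\ln(1+Z)$ by $\ln(1+\tilde u_tx)\le\tilde u_tx$. Hence

$$\mathrm E\ln(1+Z_{T+1})\le e^{-\epsilon K}+\eta\rho\,\mathrm E\,\overline{\tilde ug'}.\tag{7}$$

Since $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$, the process

$$\frac{Z_1}{Z_{t+1}}\exp\Big(\frac{\eta\rho}T\sum_{j\le t}(g'_j-8\eta)\Big)$$

is a supermartingale. So $Y=\eta\rho(\overline{g'}-8\eta)-2\epsilon K$ satisfies $\mathrm E[e^Y/Z_{T+1}]\le e^{-\epsilon K}$.

For every $Z>0$ we have $Y_+\le\ln(1+Z)+e^Y/Z$. Combining this with (7) and dividing by $\eta\rho=K/64$,

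$$\mathrm E(\bar g-256\epsilon-8\eta)_+\le128\,\omega+\mathrm E\,\overline{\tilde ug'}.\tag{8}$$

Three estimates turn (8) into (6).

1. Either $K\le4n\epsilon$ or $K^2\le16n$. By (3), $8\eta=2K/n\le32(\epsilon+\omega)$.
2. The weights $u_t$ and $\tilde u_t$ differ only if there are at least $\lfloor n/2\rfloor$ calls. By the exponential Markov inequality, this has probability at most $e^{(e-1)n/16-(n-1)/2}\le2e^{-n/3}$. This is at most $C\omega$, because $\omega\ge e^{-n/128}/n$. Thus $\mathrm E\,\overline{\tilde ug'}\le\mathrm E\,\overline{ug}-128\epsilon\,\mathrm E\bar u+C\omega$.
3. Since $u_t^2\le u_t$ and $\gamma\le n$, we have $8\gamma V\le128(\gamma/n)\,\mathrm E\bar u\le128\epsilon\,\mathrm E\bar u+128\zeta$. ∎

### 5.2 Proof of Theorem 2

The excess risk is at most the gap of $(\bar w,\bar q)$, so it suffices to verify (6) for a polynomial player.

Put $H=K^2/n$. The condition $K>4\max\{n\epsilon,\sqrt n\}$ and the definition of $K^{\rm risk}$ imply

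$$16<H\le n,\qquad \epsilon K\le H/4,\qquad e^H\le e+\frac1{\gamma\sqrt n}.$$

In particular, $\gamma\le2e^{-H}/\sqrt n$ and $\rho=e^{-\epsilon K}/\sqrt H\le1$.

**Variance.** The first call estimates a polynomial of degree at most $K/8$ from $\lfloor n/2\rfloor-1\ge n/3$ samples. By Lemma 2, its second moment is at most $e^{3H/8}$. Later answers lie in $[0,1]$. Hence $V\le e^{3H/8}/\rho$, and

$$\frac{\gamma V}\omega\le\frac{2e^{-5H/8}}{n\omega^2}=2He^{-5H/8+2\epsilon K}\le2He^{-H/8}\le6.$$

**Bias.** If the player has not been called before round $t$, then $u_t=\sigma(g_t)$ and Lemma 1 applies.

Suppose instead that it has been called $j-1\ge1$ times. An empirical mean on the wrong side of $\lambda_t$ deviates from its expectation by at least $|g_t|$. If at least two samples are allotted, the mean uses at least $n/(3\cdot2^j)$ of them. Bounding its mean absolute deviation gives

$$(g_t)_+-u_tg_t\le2\sqrt{2^j/n}.$$

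If fewer than two are allotted, the right side exceeds $1$, so the inequality still holds.

The probability of $j-1$ earlier calls is at most $\rho^{j-1}/(j-1)!$. Summing over $j\ge2$, repeated calls cost at most $C\rho/\sqrt n=C\omega$ in expectation. Thus $\mathrm E(g_t-C\epsilon)_+\le\mathrm E[u_tg_t]+C\omega$ for every $t$. Jensen's inequality over $t$ and the variance bound give (6). ∎

### 5.3 Proof of Theorem 3

We may give the algorithm all its samples in advance. In the constructions, $\nu_w=\frac12\|\cdot\|_2^2$. Each sample carries the index of its distribution, so that one loss function describes the whole instance.

We need three lemmas. The first accounts for gradient noise.

**Lemma 4.** *If $a\in[0,1]^m$ has at most $k$ nonzero entries and $\sum_in_ia_i^2\le B$, then $\mathsf{Risk}\ge\frac1{16k}\sum_ia_i$.*

The second provides priors with matching moments. One has an atom at $0$, and apart from that atom both lie almost entirely below $-b$. The separation $b$ grows with the logarithm of the atom's inverse mass, which is the source of the factor $\log(m/k)$.

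**Lemma 5.** *For integers $r\ge20$ and $d\ge1$, let $b=\frac r{32(d+r)}$ and $\beta=12^{-r}$. There are probability measures $\Pi_0$ and $\Pi_1=\beta\delta_0+\Pi_1'$ on $[-1,1]$, with $\Pi_1'\ge0$, whose first $d$ moments agree and which satisfy*

$$\int(\theta+b)_+\,\mathrm d(\Pi_0+\Pi_1')\le2^{-9}\beta b.$$

**Lemma 6.** *Let two priors on $[-1,1]$ share their first $d$ moments, and let $0\le A\le\min\{1,\frac14\sqrt{d/n}\}$. Draw $\theta$ from a prior, and then draw $n$ independent signs with mean $A\theta$. The two laws of the signs are within total variation distance $2^{-d}$. They coincide if $d\ge n$.*

Take $\epsilon=\epsilon^{\rm risk}/2$ and $K=K^{\rm risk}$, so that (2) fails.

**Step 1: two easy cases.** Suppose $\sum_i\zeta_i\ge k\epsilon/2$. Then the $k$ largest values of $\min\{1,\gamma/n_i\}$ sum to at least $k\epsilon/2$: either they all exceed $\epsilon$, or they include every index with $\zeta_i>0$. Scale them down to numbers $a_i$ with sum $k\epsilon/2$. Since $\sum_in_ia_i^2\le\gamma\sum_ia_i\le B$, Lemma 4 gives $\mathsf{Risk}\ge\epsilon/32$.

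Next, let $\kappa\in(0,1]$ be an absolute constant, fixed in Step 3. If some $n_i^{-1/2}\ge\kappa k\epsilon$, then Lemma 4 with the single entry $a_i=n_i^{-1/2}$ gives $\mathsf{Risk}\ge\kappa\epsilon/16$.

We may now assume that $\sum_i\omega_i\ge k\epsilon/2$ and that $1/K_i\le\kappa k\epsilon$ for all $i$. Set aside the $k$ indices with the smallest $\omega_i$ as *references*. Since $k\le m/2$, the remaining $\omega_i$ sum to at least $k\epsilon/4$.

**Step 2: forming blocks.** Divide the remaining indices into classes according to the interval $[2^l,2^{l+1})$ that contains $K_i$. For each class, let $n$ be its largest budget, and define

$$K=K(n),\qquad H=K^2/n,\qquad r=20+\lfloor\epsilon K/10\rfloor,\qquad d=\lceil100H\rceil .$$

Take $b,\beta,\Pi_0,\Pi_1$ from Lemma 5, and put

$$A=\frac K{4n},\quad \Delta=Ab,\quad s=\max\Big\{32,\frac{\kappa\Delta}\gamma\Big\},\quad M=\Big\lceil\frac s\beta\Big\rceil,\quad \Gamma=\beta M\Delta .$$

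Since $H\ge\max\{1,\epsilon K\}$, we have $r\le21H$ and $d+r\asymp H$. Therefore

$$\Delta\asymp r/K\asymp\epsilon+1/K,\qquad \beta\ge12^{-20}e^{-\epsilon K/4}.\tag{9}$$

Split the class into *blocks* of $2M$ indices, leaving fewer than $2M$ over.

Let $\tau$ be the total variation distance in Lemma 6 for these parameters. We claim that

$$2M\tau\le1/4.\tag{10}$$

If $K=n$, then $d\ge n$ and $\tau=0$. Otherwise $1/(\gamma\sqrt n)\le e^H$. As $\Delta\le\sqrt{H/n}$, this gives $s\le32e^{2H}$. Hence $8M\le2^9e^{2H}12^{21H}\le2^{100H}\le2^d$, which proves (10).

**Step 3: selecting blocks.** Every member of a class has $\omega_i\le2e^{-\epsilon K/2}/K$. By (9), the $\omega_i$ of any set of at most $2M$ members sum to at most

$$\frac{Cs\,e^{-\epsilon K/4}}K\le C\min\Big\{\Gamma,\ \frac1K+\frac\kappa{\gamma K^2}\Big\},\tag{11}$$

with constants independent of $\kappa$.

Apply the second bound in (11) to the leftovers, and sum the geometric series over the classes. Since $K\ge1$, $1/K\le\kappa k\epsilon$ and $1/\gamma\le k\epsilon$, the total is at most $C\kappa k\epsilon$. Fix $\kappa$ so that this is at most $k\epsilon/8$. The first bound in (11) then shows that the complete blocks, indexed by $j$, satisfy $\sum_j\Gamma_j\ge c_1k\epsilon$.

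By (9), every $\Delta_j\ge c_2\epsilon$. Let $c_3=\min\{c_1,c_2,\kappa\}$, and keep an inclusion-minimal family of blocks with $\sum_j\Gamma_j\ge c_3k\epsilon$. This family satisfies

$$\sum_j\beta_jM_j\le64k,\qquad \sum_j\Delta_j^2\le2B.\tag{12}$$

Indeed, for a single block we have $\Delta\le1$ and $\beta M\le s+1\le\max\{32,k\}+1$. For several blocks, minimality gives $\sum_j\Gamma_j\le2c_3k\epsilon$. Then (12) follows from $\beta_jM_j=\Gamma_j/\Delta_j$ and $\Delta_j^2\le\gamma\Gamma_j/\kappa$.

**Step 4: the instance.** Give each selected block one coordinate, with $|Gw_j|\le\Delta_j/2$. By (12), this box satisfies Assumption 1. All distributions outside the selected blocks have constant loss $1/2$.

Split block $j$ into two halves of size $M_j$, labelled $v=+1$ and $v=-1$. Draw independent uniform signs $x_j$. For each index $i$ in the half $v=x_j$, draw $\theta_i$ from the block's $\Pi_1$. In the other half, draw it from $\Pi_0$. These draws are independent given $x$. Call $i$ *planted* if $\theta_i$ came from the component $\beta_j\delta_0$.

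A sample from $\mathcal P_i$ is a sign $\xi$ with mean $A_j\theta_i$. If $i$ lies in half $v$, its loss is

$$\frac12+\frac14\Big(\xi+\frac{\Delta_j}2-vGw_j\Big).$$

Assumptions 2 and 3 hold.

**Step 5: the excess risk.** Consider the model with $Gw_j=x_j\Delta_j/2$. Planted indices have risk $1/2$. Every other index in block $j$ has risk at most $\frac12+\frac14A_j(\theta_i+b_j)$. By (4) with $\lambda=1/2$ and Lemma 5,

$$\mathrm E\min_w\mathcal L_k(w)\le\frac12+\frac1{2048k}\sum_j\Gamma_j.\tag{13}$$

At the output $\bar w$ of any algorithm, planted indices in block $j$ have risk $\frac12+\frac14\Delta_jY_j$, where $Y_j=\frac12-x_jG\bar w_j/\Delta_j\in[0,1]$. By (10), flipping $x_j$ changes the law of all the data by at most $1/4$ in total variation. Hence $\mathrm EY_j\ge3/8$.

Let $E_j$ be the event that block $j$ has at least $\beta_jM_j/2$ planted indices. Since $\beta_jM_j\ge32$, Chebyshev's inequality gives $\Pr[E_j]\ge7/8$. Thus $\mathrm E\big[Y_j\,\mathbb I[E_j]\big]\ge1/4$.

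Whenever $E_j$ holds, spread the weight $\beta_jM_j/(64k)$ evenly over the planted indices of block $j$. Spread all remaining weight evenly over the references. By (12), this defines a point of $\mathcal S_{m,k}$. Therefore

$$\mathrm E\,\mathcal L_k(\bar w)\ge\frac12+\frac1{1024k}\sum_j\Gamma_j.$$

Subtracting (13), the expected excess risk under our prior is at least $c_3\epsilon/2048$. Some fixed instance attains at least this value. ∎

### 5.4 Proof of Theorem 4

Take $\epsilon=\epsilon^{\rm gap}/2$ and $K=K^{\rm gap}$. If $\sum_i\zeta_i\ge k\epsilon/2$, Step 1 above applies, because $\mathsf{Gap}\ge\mathsf{Risk}$. Otherwise choose $k$ references as before, so that the remaining $\omega_i$ sum to at least $k\epsilon/4$.

For each remaining index, let $A_i=K_i/(4n_i)$. Then $\frac14\max\{\epsilon,1/K_i\}\le A_i\le\frac14$. We can therefore choose $0<\beta_i\le e^{-\epsilon K_i}/8$ with

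$$\sum_iA_i\beta_i=\frac{k\epsilon}{128},\qquad\text{and hence}\qquad\sum_i\beta_i\le\frac k{32}.$$

Independently set $\theta_i=A_i$ with probability $\beta_i$, and $\theta_i=-A_i$ otherwise. References have $\theta_i=0$. A sample from $\mathcal P_i$ is a sign $\xi$ with mean $\theta_i$, and its loss is $(1+\xi)/2$. The gap is then $\frac12(\max_q\langle q,\theta\rangle-\langle\bar q,\theta\rangle)$.

The maximum is nonnegative, and it equals $\frac1k\sum_i(\theta_i)_+$ when at most $k$ entries are positive. Given $\theta_i>0$, the probability that $k$ or more other entries are positive is at most $1/32$. Thus

$$\mathrm E\max_q\langle q,\theta\rangle\ge\frac{31}{32k}\sum_iA_i\beta_i.$$

Let $P_+$ and $P_-$ be the laws of the $n_i$ samples when $\theta_i=\pm A_i$. Since $K_i^2/n_i\le1+\epsilon K_i$,

$$\mathrm E_{P_+}\Big[\frac{P_+}{P_-}\Big]=\Big(1+\frac{4A_i^2}{1-A_i^2}\Big)^{n_i}\le e^{5(1+\epsilon K_i)/16}\le\frac{1-\beta_i}{2\beta_i}.$$

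The posterior mean of $\theta_i$ is positive only if $P_+/P_->(1-\beta_i)/\beta_i$. By Markov's inequality, this event has $P_+$-probability at most $1/2$. As $0\le\bar q_i\le1/k$, we get $\mathrm E[\bar q_i\theta_i]\le A_i\beta_i/(2k)$. The expected gap is therefore at least $\frac12\cdot\frac{15}{32}\cdot\frac\epsilon{128}$. ∎

### 5.5 Proof of Corollary 5

Suppose $\epsilon\le1/2$ is feasible. Then $\zeta\le\epsilon/2$, which forces $\gamma/n\le3\epsilon/2$, and so $\epsilon\ge cDG/\sqrt{kn}$. Also, $x=\epsilon K$ satisfies $m/k\le xe^x\le e^{2x-1}$, so

$$\epsilon K\ge L/2.$$

For $K^{\rm gap}$, this gives $\epsilon\ge\frac12\sqrt{L/n}$.

For $K^{\rm risk}$, it gives $\epsilon\ge L/(2n)$. Note that $1/(\gamma\sqrt n)=\epsilon\sqrt n\cdot k/(Bn)$ and $\Lambda=L+(\ln\frac k{Bn})_+$. If $\epsilon\le\sqrt{L/n}$, then $K\le\sqrt{2n\Lambda}$, and so $\epsilon\ge cL/\sqrt{n\Lambda}$. If $\epsilon>\sqrt{L/n}$, the same bound holds because $\Lambda\ge L$.

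Conversely, let $\epsilon$ be twice the untruncated expression in the corollary, and assume $\epsilon\le1$. Then $\zeta=0$, and $\epsilon K\ge L$ suffices for feasibility. For the gap, and for the risk when $\Lambda\le2L$, this follows from $K\ge n\epsilon$.

For the risk with $\Lambda>2L$, we have $1/(\gamma\sqrt n)\ge e^{\Lambda/2}/\sqrt\Lambda\ge e^{\Lambda/4}$. Hence $K\ge\min\{n,\sqrt{n\Lambda}/2\}$, and again $\epsilon K\ge L$. ∎

### 5.6 Proof of Corollary 6

Denote the two terms of the rate by $S$ and $Q$, and let $K=K^{\rm gap}$.

If $\epsilon$ is feasible, then $j\omega_j\le k\epsilon$ for every $j$. As in Section 5.5, this gives $\epsilon\ge Q/2$. Moreover, $n_j^{-1/2}\le\epsilon+\omega_j$: either $n_j^{-1/2}\le\epsilon$, or $K_j=\sqrt{n_j}$ and (3) applies. Thus $S\le2\epsilon$.

Conversely, let $\epsilon=2(S+Q)\le1$. For $j>k$, we have $\zeta_j=0$ and $\omega_j\le\epsilon(ej/k)^{-2}$, and these terms sum to at most $k\epsilon/e^2$. Furthermore,

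$$\sum_{j\le k}\omega_j\le kS\le\frac{k\epsilon}2,\qquad \sum_{j\le k}\zeta_j\le\frac{(kS)^2}{k\epsilon}\le\frac{k\epsilon}4.$$

So $\epsilon$ is feasible.

Finally, if $k\le\sqrt{n_1}$, then $1/(\gamma\sqrt{n_i})\le1$, and so $K^{\rm risk}\le2K^{\rm gap}$. It follows that if $\epsilon\le1/2$ is feasible for the risk, then $2\epsilon$ is feasible for the gap. ∎

## 6 Conclusion

We determined the minimax duality gap and excess risk of AT$_k$RO for arbitrary sample budgets. With equal budgets and constant $DG$, SMD is optimal for the gap. A better model can nevertheless be learned from the same data when there are many small groups. Our results concern expected error with $k\le m/2$ and $DG\ge1$, and the constants are large and unoptimized. The range $k>m/2$ and the optimal dependence on a confidence level are not settled here.

## Appendix A. Supporting Lemmas

We use two facts about polynomials. First, for odd $N$, the Chebyshev polynomial $\mathsf T_N$ is divisible by $x$ and satisfies

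$$|\mathsf T_N(x)|=|\sin(N\arcsin x)|\le\min\{1,N|x|\},\qquad |x|\le1.$$

Second, if $P$ has degree at most $d$ and $|P|\le1$ on $[-1,1]$, then

$$\frac{|P^{(j)}(x)|}{j!}\le\Big(\frac{ed}{j\sqrt{1-x^2}}\Big)^j,\qquad |x|<1,\ j\ge1.\tag{14}$$

To prove (14), write a complex number as $y=\cos(\vartheta+\mathrm i\tau)$ with $\tau\ge0$. Bernstein's growth inequality states that $|P(y)|\le e^{d\tau}$ (DeVore and Lorentz, 1993). Direct expansion gives

$$|y-x|^2=(\cos\vartheta-x\cosh\tau)^2+(1-x^2)\sinh^2\tau,$$

so $\tau\le|y-x|/\sqrt{1-x^2}$. Cauchy's estimate on the circle of radius $j\sqrt{1-x^2}/d$ around $x$ yields (14).

### A.1 Proof of Lemma 1

Let $r=\lceil\epsilon K\rceil$, $h=112r/K$ and $\omega=e^{-\epsilon K}/K$. We construct $\sigma$ with

$$g\sigma(g)\ge(g-4h)_+-2he^{1-2r}.\tag{15}$$

This suffices. Indeed, $h\le112(\epsilon+1/K)\le224\epsilon+112\omega$, and $r\le e^{r-1}$ gives $he^{1-2r}\le112\omega$.

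If $h\ge1/4$, take $\sigma=0$. Otherwise choose an odd $N\in[5/h,7/h]$. Let $U$ have density on $[-1,1]$ proportional to the Jackson-type kernel $(\mathsf T_N(x)/x)^{2r}$, and set

$$\sigma(g)=\Pr[U\le g/2-h].$$

On $[-1,1]$, this is a polynomial of degree at most $2rN\le K/8$.

The kernel is even. It is at least $(2N/\pi)^{2r}$ on $[-1/N,1/N]$, and at most $x^{-2r}$ on $[-1,1]$. So for $x\ge h$,

$$\Pr[U>x]\le\Big(\frac\pi{2Nx}\Big)^{2r-1}\le e^{1-2r}\,\frac hx .$$

For $g\le0$, take $x=h+|g|/2$ to get $|g|\sigma(g)\le2he^{1-2r}$. For $g\ge4h$, take $x=g/2-h\ge g/4$ to get $g(1-\sigma(g))\le4h$. For $0<g<4h$, (15) is immediate. ∎

### A.2 Proof of Lemma 2

Unbiasedness follows from independence. The case $p\in\{0,1\}$ is trivial, so assume $0<p<1$.

Let $c_j=P^{(j)}(p)/j!$. A symmetric multi-affine polynomial is determined by its values on the diagonal. Hence

$$\hat P=\sum_jc_j\,e_j(X_1-p,\dots,X_N-p)\Big/\binom Nj .$$

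Distinct products of centered variables are orthogonal, and $\operatorname{Var}X_1\le p(1-p)$. Rescaling (14) to $[0,1]$ gives $c_j^2(p(1-p))^j\le(ed/j)^{2j}$. Using $\binom Nj\ge(N/j)^j$ and $j^j\ge j!$,

$$\mathrm E\hat P^2\le1+\sum_{j\ge1}\Big(\frac{e^2d^2}{Nj}\Big)^j\le\exp(8d^2/N).\qquad∎$$

### A.3 Proof of Lemma 3

For every $x$, the standard mirror descent inequality gives

$$\sum_t\langle h_t,x_t-x\rangle\le\frac{R^2}\eta+\frac\eta2\sum_t\|h_t\|_*^2 .$$

Apply it also to a virtual run $x'_t$ with gradients $\delta_t=\mathrm E_{t-1}h_t-h_t$, which satisfy $\mathrm E\|\delta_t\|_*^2\le4\mathrm E\|h_t\|_*^2$. Add the two inequalities. The remaining term $\sum_t\langle\delta_t,x_t-x'_t\rangle$ does not depend on $x$ and has mean zero. ∎

### A.4 Proof of Lemma 4

We use Assouad's method. For each $i$ with $a_i>0$, put

$$s_i=\lceil n_ia_i^2\rceil\le n_i,\qquad \tau_i=a_i\sqrt{n_i/s_i}\le1,\qquad \delta_i=\tfrac14\sqrt{s_i/n_i}.$$

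Give this distribution $s_i$ private coordinates, each with $|Gw_j|\le\tau_i$. Since $\sum_is_i\tau_i^2\le B$, Assumption 1 holds.

Draw an independent uniform sign $x_j$ for every coordinate. A sample from $\mathcal P_i$ consists of a uniformly chosen private coordinate $j$ and a sign $\xi$ with mean $\delta_ix_j$. Its loss is $(1-\xi Gw_j)/2$. All other distributions have loss $0$, so $\mathcal L_k=\frac1k\sum_iR_i$.

The Kullback–Leibler divergence between the data laws for $x_j=\pm1$ is at most $3n_i\delta_i^2/s_i=3/16$. By Pinsker's inequality, $\mathrm E[x_jG\bar w_j]\le\tau_i/2$. The expected excess of $R_i$ is therefore

$$\frac{\delta_i}{2s_i}\sum_j\mathrm E[\tau_i-x_jG\bar w_j]\ge\frac{\delta_i\tau_i}4=\frac{a_i}{16}.$$

The risks have a common minimizer, so these excesses add. ∎

### A.5 Proof of Lemma 5

We first show that a polynomial $P$ of degree at most $d$ has $|P(0)|\le1$ whenever

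$$|P|\le\tfrac12\,11^{-r}\ \text{ on }[-1,-b],\qquad |P(x)|\le2^9(1+|x|/b)\ \text{ on }[-1,1].\tag{16}$$

Choose an odd $N\in[1/b,1/b+2]$ and let $F(x)=P(x)\mathsf T_N(x)/(Nx)$. Then $|F(0)|=|P(0)|$, and $|F|\le\min\{|P|,2^{10}\}$ on $[-1,1]$. The degree $d'$ of $F$ satisfies $bd'\le r/32+1$.

Interpolate $F$ at the nodes $-b(1+j/r)$ for $0\le j<r$. At $0$, the absolute values of the Lagrange basis polynomials sum to at most

$$\sum_{j=0}^{r-1}\frac{(2r)^{r-1}}{j!\,(r-1-j)!}=\frac{(4r)^{r-1}}{(r-1)!}\le(4e)^r\le11^r.$$

So the interpolant has absolute value at most $1/2$ at $0$. By (14) and $b\le1/32$, the interpolation remainder is at most

$$2^{10}\Big(\frac{2e\,bd'}{r\sqrt{1-4b^2}}\Big)^r\le2^{10}\Big(5.5\Big(\frac1{32}+\frac1{20}\Big)\Big)^r\le\frac12 .$$

This proves the claim.

The conditions (16) define the unit ball of a weighted supremum norm on the disjoint union of two intervals. Evaluation at $0$ has norm at most $1$ on polynomials of degree at most $d$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\mu=\mu_1+\mu_2$, where $\mu_1$ is supported on $[-1,-b]$ with total variation at most $2\cdot11^r$, and

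$$\int(1+|x|/b)\,\mathrm d|\mu_2|\le2^{-9}.$$

Let $\mu=\mu^+-\mu^-$ be its Jordan decomposition. Then $\mu^+$ and $\delta_0+\mu^-$ have the same moments of orders $0,\dots,d$. Their common mass $W$ is at most $2\cdot11^r+1\le1/\beta$. Define

$$\Pi_0=\beta\mu^++(1-\beta W)\delta_{-1},\qquad \Pi_1'=\beta\mu^-+(1-\beta W)\delta_{-1}.$$

The function $(x+b)_+$ vanishes on $[-1,-b]$ and is at most $b(1+|x|/b)$ elsewhere. This gives the required integral bound. ∎

### A.6 Proof of Lemma 6

Relative to uniform signs, the density given $\theta$ is $\prod_{l\le n}(1+A\theta\xi_l)$. Expand it in the orthonormal basis of products of signs. After averaging over either prior, the coefficients of order at most $d$ agree, and those of order $j>d$ differ by at most $2A^j$. The squared $L^2$ distance between the two densities is therefore at most

$$4\sum_{d<j\le n}\binom njA^{2j}\le4\sum_{j>d}\Big(\frac e{16}\Big)^j\le\frac43\,4^{-d}.$$

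The first sum is empty when $d\ge n$. Total variation is at most half the $L^2$ distance. ∎

## References

- H. Bai, D. Yu, S. Li, H. Luo, and L. Zhang. Group distributionally robust optimization with flexible sample queries. arXiv:2505.15212, 2025.
- T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
- N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.
- E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
- N. Haghtalab, M. I. Jordan, and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. arXiv:2210.12529, 2022.
- L. He and S. P. Kasiviswanathan. Debiasing conditional stochastic optimization. arXiv:2304.10613, 2023.
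- Y. Hu, S. Zhang, X. Chen, and N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. *NeurIPS*, 2020.
- O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
- M. Mohri, G. Sivek, and A. T. Suresh. Agnostic federated learning. *ICML*, 2019.
- A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.
- Q. Nguyen, N. A. Mehta, and C. Guzmán. Beyond minimax rates in group distributionally robust optimization via a novel notion of sparsity. arXiv:2410.00690, 2024.
- R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.
- S. Sagawa, P. W. Koh, T. B. Hashimoto, and P. Liang. Distributionally robust neural networks for group shifts. *ICLR*, 2020.
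- T. Soma, K. Gatmiry, S. Gupta, and S. Jegelka. Near-optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669, 2022.
- K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.
- R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
- B. Wang and T. Yang. A near-optimal single-loop stochastic algorithm for convex finite-sum coupled compositional optimization. arXiv:2312.02277, 2023.
- Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.
- L. Zhang, H. Bai, P. Zhao, T. Yang, and Z.-H. Zhou. Stochastic approximation approaches to group distributionally robust optimization and beyond. arXiv:2302.09267 (extended version), 2023a.
- L. Zhang, H. Bai, W.-W. Tu, P. Yang, and Y. Hu. Efficient stochastic approximation of minimax excess risk optimization. arXiv:2306.00026, 2023b.
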